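# Early Stopping Cannot Make EM Minimax Optimal: Exact Rates and Saturation for Latent Densities That May Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric EM algorithm, also called the Richardson–Lucy iteration, is a standard way to learn a distribution from corrupted samples. It is commonly regularized by stopping early. For linear iterations such as $L_2$Boost, early stopping gives minimax rates. We show that it does not for EM, and we determine the rate that EM does attain. We study deconvolution on the $d$-dimensional torus, with a positive noise density whose Fourier coefficients decay at order $a>d$. The latent density ranges over a Hölder ball of order $s$ and is not assumed to be bounded away from zero. In Kullback–Leibler and squared Hellinger loss, the minimax rate is $n^{-s/(2s+2a+d)}$, while the best EM iterate has rate
$$n^{-\bar s/\{2\bar s+2a+d+d\bar s/(2a)\}},\qquad \bar s=\min(s,s_0),\qquad s_0=\frac{6a}{2a-1}.$$
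Our upper and lower bounds match up to constants, except for one logarithmic factor at $s=s_0$. Hence EM is polynomially suboptimal for every $s>0$ and every stopping rule, and it gains nothing from smoothness beyond $s_0$. We also obtain the exact convergence rate of population EM, and we prove that smoothing the data once restores minimax optimality for $s<s_0$.

## 1 Introduction

The EM algorithm (Dempster et al., 1977) learns from incomplete data by replacing unobserved quantities with their conditional expectations and then refitting. When the latent distribution is unrestricted, one step replaces the current density by the average of the posterior densities of the observations. This iteration was introduced for image restoration by Richardson (1972) and Lucy (1974), for censored data by Turnbull (1976), for mixtures by Laird (1978), and for tomography by Shepp and Vardi (1982). More recently, it has become the basis of methods that train diffusion models from corrupted samples (Rozet et al., 2024; Hosseintabar et al., 2025).

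The iterates eventually fit the noise, so the usual remedy is to start from a smooth density and stop early (e.g., Laird and Louis, 1991). How accurate can the resulting estimator be, and does some stopping rule make it minimax optimal over the classical smoothness classes? These classes contain densities that are small or zero on part of the domain, as images with dark regions are. Such densities pose a particular difficulty for EM, because its update is multiplicative and slows down where the density is low.

### 1.1 Literature Review

Early stopping is well understood for linear iterations. With a suitable number of steps, $L_2$Boost and the Landweber iteration attain optimal rates, and they can exploit source conditions of arbitrarily high order (Bühlmann and Yu, 2003; Bissantz et al., 2007). Minimax rates for deconvolution are also classical (Fan, 1991).

For EM in infinite dimensions, the quantitative theory mostly concerns the distribution of the observations. The inequalities of Csiszár and Tusnády (1984) give monotonicity and an $O(1/t)$ likelihood gap after $t$ steps; see also Aubin-Frankowski et al. (2022). Resmerita et al. (2007) studied a discrepancy rule for perturbed data, and the survey of Clason et al. (2018) describes the difficulty of controlling the iterates themselves. Hosseintabar et al. (2025) proved convergence of the latent distribution when its Kullback–Leibler (KL) error is bounded by a multiple of the observed KL error. That assumption fails in ill-posed problems. Silverman et al. (1990) added smoothing to every step. Chae et al. (2017) instead ran EM on a smoothed estimate of the observed density, and posed its statistical consistency as an open question.

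Rates in the latent space are available for Bregman and mirror descent iterations with a norm-based data term, under source conditions (Burger et al., 2007, 2020; Jin, 2024). We borrow from this work the device of tracking a dual variable. The basic entropic source condition asks that the log density lie in the range of the adjoint operator, which in our setting rules out zeros. Chizat (2022) obtained rates for the objective value of related methods when the minimizer is sparse. We know of no earlier work that determines the rate of EM over a smoothness class of densities that may vanish.

### 1.2 Our Contributions

- We find the exact worst-case rate of optimally stopped EM over Hölder balls of every order (Theorem 2). The lower bound holds for all iterates simultaneously, so it covers stopping rules that know the true density. It also shows that EM is suboptimal in $L_1$ and $L_2$ (Corollary 1).
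- We show that EM saturates at the smoothness $s_0=6a/(2a-1)$. The single analytic density $1-\cos(2\pi x_1)$ already forces the saturated rate, both with finite samples and with exact data (Theorems 1 and 2).
- We prove that EM applied to a smoothed empirical distribution is minimax optimal in KL and Hellinger loss for $s<s_0$ (Theorem 3).

The main tool is an oracle inequality for the unmodified iteration (Proposition 2). It needs no lower bound on the true density and no warm start.

## 2 Preliminaries

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^d$, and unmarked integrals are over $\mathbb T$ with respect to Lebesgue measure. For $m\in\mathbb Z^d$, let $\langle m\rangle=(1+|m|^2)^{1/2}$, and let $\hat u(m)$ be the $m$th Fourier coefficient of a function or measure $u$. Let $\Pi_N$ be the projection onto the frequencies $|m|\le N$. The Sobolev space $\mathcal W^\sigma$, $\sigma\in\mathbb R$, has norm
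$$\|u\|_{(\sigma)}^2=\sum_m\langle m\rangle^{2\sigma}|\hat u(m)|^2 .$$

For $s>0$, put $r=\lceil s\rceil-1$. The Hölder ball $\mathcal F=\mathcal F(s,L)$ consists of all probability densities whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $L$.

For nonnegative functions $f$ and $f'$, define
$$D(f,f')=\int\Big(f\log\frac f{f'}-f+f'\Big),\qquad H^2(f,f')=\int\big(\sqrt f-\sqrt{f'}\big)^2 .$$
Both integrands are nonnegative. For densities, $D$ is the KL divergence, and
$$H^2\le\min\{D,\|f-f'\|_1\},\qquad \|f-f'\|_1\le2H,\qquad D(f,f')\le\int\frac{(f-f')^2}{f'} .\tag{1}$$

## 3 Problem and Methodology

### 3.1 Corrupted Observations

Let $X_1,\dots,X_n$ be independent draws from an unknown density $f^*\in\mathcal F$. We observe $Y_i=X_i+\epsilon_i$ modulo 1, where the $\epsilon_i$ are independent of each other and of the $X_i$, with known density $\kappa$. For a function $f$ and a finite signed measure or integrable function $\nu$, write
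$$Kf(y)=\int\kappa(y-x)f(x)\,dx,\qquad K^*\nu(x)=\int\kappa(y-x)\,\nu(dy).$$
The $Y_i$ have density $g^*=Kf^*$, and $\mu_n$ denotes their empirical measure.

Conditions (C1)–(C4) in Appendix A are in force throughout. The main ones are $B^{-1}\le\kappa\le B$ and $|\hat\kappa(m)|\asymp\langle m\rangle^{-a}$ with $a>d$. Unless stated otherwise, the constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,a,B,s,L$ and the initial density $f_0$.

### 3.2 The EM Iteration

Given a probability measure $\mu$ representing the data, define for each density $f$
$$\ell(f)=\int\log(Kf)\,d\mu,\qquad R_f=K^*\Big(\frac{\mu}{Kf}\Big),\qquad \mathcal Mf=fR_f .$$
Then $B^{-2}\le R_f\le B^2$, and $\mathcal Mf$ is a density. The EM iterates are
$$f_{t+1}=\mathcal Mf_t,\qquad t=0,1,\dots.\tag{2}$$
We call (2) *sample EM* when $\mu=\mu_n$, and *population EM* when $\mu$ has density $g^*$. In sample EM, $\int uf_{t+1}=n^{-1}\sum_i\mathbb E_{f_t}\{u(X_i)\mid Y_i\}$ for every bounded $u$. Thus each step imputes $u(X_i)$ by its conditional expectation under the current fit.

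The following inequality is essentially due to Csiszár and Tusnády (1984).

**Proposition 1.** *For all densities $f$ and $f'$,*
$$\int(\mathcal Mf')\log R_f\ge\ell(f')-\ell(f).$$
*Moreover, $\ell(f_t)$ is nondecreasing in $t$.*

## 4 Theoretical Results

All proofs are in Appendix C. Define
$$s_0=\frac{6a}{2a-1},\qquad\bar s=\min(s,s_0),\qquad\beta=\frac{\bar s}{2a+\bar s}=\min\Big\{\frac s{2a+s},\frac3{2a+2}\Big\}.$$
Let $\iota=1$ if $s=s_0$, and $\iota=0$ otherwise. The two rates that we compare are
$$\varepsilon_n^*=n^{-s/(2s+2a+d)},\qquad\varepsilon_n=n^{-\bar s/\{2\bar s+2a+d+d\bar s/(2a)\}} .$$
The horizon $T_n=\lceil n^{1/\{1+\beta+d/(2a)\}}\rceil$ satisfies
$$T_n^{-\beta}\asymp T_n^{1+d/(2a)}/n\asymp\varepsilon_n.\tag{3}$$

### 4.1 An Oracle Inequality

We first describe the size of the data error $\xi=\mu-g^*$. Put $c_0=1/(16B^2)$. For an integer $T\ge1$ and $\delta\ge0$, we call $\mu$ *$(T,\delta)$-regular* if $T\delta^2\le1$ and, for every density $f$, there are real functions $\zeta$ and $z$ such that
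$$K^*\Big(\frac\xi{Kf}\Big)=K^*\zeta+z,\qquad\|\zeta\|_2\le\delta,\qquad\|z\|_2\le\frac\delta{\sqrt T},\qquad\|z\|_\infty\le\frac{c_0}T.\tag{4}$$
The term $z$ is needed because an empirical measure is not in $L_2$. The approximation error is measured by
$$\mathcal A(f^*,T)=\inf_{v\in\mathcal W^a}\Big\{D(f^*,\exp v)+\frac{1+\|v\|_{(a)}^2}T\Big\}.$$

**Proposition 2.** *Let $f^*$ be any density bounded by $L$, let $\mu$ be $(T,\delta)$-regular, and put $\mathcal E=\mathcal A(f^*,T)+T\delta^2$. Then*
$$D(f^*,f_T)\lesssim\mathcal E .$$
*Moreover, for every $0\le t\le T$, we can write $\log f_t=v_t+q_t$ with $\|v_t\|_{(a)}^2\lesssim T\mathcal E$ and $\|q_t\|_2^2\lesssim\mathcal E$.*

The first conclusion gives our upper bounds. The second limits how rough $\log f_t$ can be, and it drives the lower bound for small $t$. The next two propositions control the two parts of $\mathcal E$.

**Proposition 3.** *Fix $\gamma\in(0,1)$, and suppose that $T^{1+d/(2a)}\le n^{1-\gamma}$. There is a random variable $\hat\delta$ with $\mathbb E\hat\delta^2\lesssim T^{d/(2a)}/n$ such that $\mu_n$ is $(T,\hat\delta)$-regular with probability at least $1-C_\gamma n^{-2}$.*

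**Proposition 4.** *For every $f^*\in\mathcal F$ and $T\ge2$, we have $\mathcal A(f^*,T)\lesssim T^{-\beta}(\log T)^\iota$.*

The two exponents in $\beta$ have different sources. The exponent $s/(2a+s)$ comes from fine oscillations in a region of low density. The exponent $3/(2a+2)$ comes from quadratic zeros along a hypersurface, which additional smoothness does not remove.

### 4.2 Underfitting and Overfitting

Let $Q=[5/8,3/4]^d$, and define a subfamily of $\mathcal F$ by
$$\mathcal G=\begin{cases}\{f\in\mathcal F:\ f\ge1/2\text{ on }Q\},&s<s_0,\\ \{x\mapsto1-\cos(2\pi x_1)\},&s\ge s_0.\end{cases}$$
In both cases, every $f^*\in\mathcal G$ satisfies
$$f^*\ge1/2\ \text{ on }Q,\qquad\mathcal A(f^*,T)\lesssim T^{-\beta}\ \text{ for }T\ge2.\tag{5}$$
For $s\ge s_0$, the second bound follows by applying Proposition 4 with smoothness $s_0+1$.

**Proposition 5.** *For every $A_0\ge0$, there are $c>0$ and $T_0$ with the following property. For each $T\ge T_0$, there is $f^*\in\mathcal G$ such that*
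$$\min_{0\le t\le T}H^2(f^*,f_t)\ge cT^{-\beta}$$
*whenever $\mu$ is $(T,\delta)$-regular with $T\delta^2\le A_0T^{-\beta}$.*

**Proposition 6.** *For every $\eta\in(0,1)$, there are an integer $\tau\ge2$, a constant $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $f^*\in\mathcal G$, sample EM satisfies*
$$\Pr\Big\{\inf_{t\ge\tau T_n}H^2(f^*,f_t)\ge c\,\varepsilon_n\Big\}\ge1-\eta .$$

Together, these propositions leave no good stopping time. Up to a multiple of $T_n$, EM has not resolved the region of low density. From then on, it has overfitted.

### 4.3 Exact Rates

**Theorem 1.** *For population EM and all $t\ge2$,*
$$t^{-\beta}\lesssim\sup_{f^*\in\mathcal F}H^2(f^*,f_t)\le\sup_{f^*\in\mathcal F}D(f^*,f_t)\lesssim t^{-\beta}(\log t)^\iota .$$

**Theorem 2.** *Sample EM has the following properties.*

*(a) For all large $n$,*
$$\sup_{f^*\in\mathcal F}\mathbb E\,D(f^*,f_{T_n})\lesssim\varepsilon_n(\log n)^\iota .$$

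*(b) For every $\eta\in(0,1)$, there is $c_\eta>0$ such that, for each large $n$, some $f^*\in\mathcal F$ satisfies*
$$\Pr\Big\{\inf_{t\ge0}H^2(f^*,f_t)\ge c_\eta\varepsilon_n\Big\}\ge1-\eta .$$
*If $s\ge s_0$, one can take $f^*(x)=1-\cos(2\pi x_1)$ for every $n$.*

By (1), for $s\neq s_0$ the worst-case risk of the best iterate is of exact order $\varepsilon_n$ in both losses. We compare it with the following benchmark, which is obtained by standard arguments.

**Proposition 7.** *The minimax risks over $\mathcal F$ in the losses $H^2(f^*,\cdot)$ and $D(f^*,\cdot)$ are of order $\varepsilon_n^*$. The minimax risk in the loss $\|\cdot-f^*\|_2$ is $O(\varepsilon_n^*)$.*

**Corollary 1.** *Let $s>0$, and let $\hat t$ be any iteration index, possibly depending on the data and on $f^*$. In each of the losses $D$, $H^2$, $\|\cdot\|_1$ and $\|\cdot\|_2$, the worst-case risk of $f_{\hat t}$ over $\mathcal F$ exceeds the minimax risk by a factor of at least $c\,\varepsilon_n/\varepsilon_n^*$ for large $n$. This factor grows as a positive power of $n$.*

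### 4.4 EM with Smoothed Data

Below the saturation point, one preprocessing step removes the loss. Let $N=n^{1/(2s+2a+d)}$. Let $\tilde\mu_n$ be the $L_2$ projection of $\Pi_N\mu_n$ onto the closed convex set of square-integrable densities.

**Theorem 3.** *Let $s<s_0$, and run (2) with $\mu=\tilde\mu_n$ for $T=\lceil N^{2a+s}\rceil$ steps. Then, for all large $n$,*
$$\sup_{f^*\in\mathcal F}\mathbb E\,D(f^*,f_T)\lesssim\varepsilon_n^* .$$

This gives optimal rates for a version of the estimator of Chae et al. (2017), with a Fourier cutoff in place of their Gaussian kernel.

## 5 Discussion

We have determined what early stopping can achieve for nonparametric EM over Hölder balls. For wrapped Laplace noise on the circle, $d=1$, $a=2$ and $s_0=4$. At $s=2$, the best iterate has KL risk $n^{-4/19}$, against the minimax rate $n^{-2/9}$. For every $s>4$, it has risk $n^{-2/7}$, while the minimax exponent increases to $1/2$.

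A heuristic explains the extra term $d\bar s/(2a)$. Where the density has height $\lambda$, EM resolves frequencies up to about $(\lambda t)^{1/(2a)}$ in $t$ steps. An oscillation of width $h$ and height $h^s$ therefore takes about $h^{-(2a+s)}$ steps to learn. By that time, regions of height one have been fitted up to frequency $h^{-1-s/(2a)}$, well past the useful frequency $1/h$.

Our results have several limits. They concern the torus, with a noise density that is bounded below and has $a>d$. A logarithmic gap remains at $s=s_0$. In $L_1$ and $L_2$ we prove suboptimality but do not identify the exact rate. The stopping times in the upper bounds depend on $s$. Finally, the lower bounds use densities that take small values, so they do not apply to classes with a fixed positive lower bound.

# Appendices: Conditions and Proofs

## A Regularity Conditions

- **(C1)** The noise density satisfies $B^{-1}\le\kappa\le B$ for some $B\ge1$.
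- **(C2)** For some $a>d$ and all $m\in\mathbb Z^d$, $B^{-1}\langle m\rangle^{-a}\le|\hat\kappa(m)|\le B\langle m\rangle^{-a}$.
- **(C3)** The initial density $f_0$ is fixed, and $\log f_0\in\mathcal W^a$.
- **(C4)** The radius $L$ is at least a constant $L_0(s,d,a)$.

By (C2), we may take $\kappa$ to be continuous. Conditions (C1) and (C2) hold for wrapped Laplace noise when $d=1$, and for periodized Matérn densities of order $a>d$ in any dimension. The uniform density satisfies (C3). Condition (C4) serves only to place the explicit densities in our lower bounds inside $\mathcal F$.

## B Auxiliary Facts

**Sobolev spaces.** By (C2), $K$ and $K^*$ are isomorphisms from $\mathcal W^\sigma$ onto $\mathcal W^{\sigma+a}$. For $\sigma>d/2$, we use the standard bounds
$$\|u\|_\infty\lesssim\|u\|_{(\sigma)},\qquad\|uu'\|_{(\sigma)}\lesssim\|u\|_{(\sigma)}\|u'\|_{(\sigma)},$$
and the following composition rule. If $u$ takes values in a compact interval $I$ and $\Phi$ is smooth near $I$, then $\|\Phi(u)\|_{(\sigma)}$ is bounded in terms of $\Phi$, $I$ and an upper bound for $\|u\|_{(\sigma)}$. See Bahouri et al. (2011, Section 2.8); the periodic versions follow by localization.

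Every density $f$ satisfies $B^{-1}\le Kf\le B$ and $\|Kf\|_{(a/2)}^2\le B^2\sum_m\langle m\rangle^{-a}<\infty$. Since $a/2>d/2$, there is a constant $C_*$ such that
$$\|1/Kf\|_{(a/2)}\le C_*\quad\text{for every density }f.\tag{B.1}$$

**Mollification.** Fix a real Schwartz function whose Fourier transform equals one near the origin and is supported in the unit ball. Let $J_h$ be convolution with its $L_1$-preserving rescaling to width $h\le1$. The operator $J_h$ increases Hölder norms by at most a constant factor. For $f\in\mathcal F$, Taylor's theorem gives
$$\|J_hf-f\|_\infty\lesssim h^s,\qquad|\nabla^jJ_hf|\le C_jh^{s-j}\quad(j>r).\tag{B.2}$$
Here $|\nabla^ju|$ is the largest absolute value of a partial derivative of order $j$. Since $J_{1/N}f$ lies in the range of $\Pi_N$, we also have $\|f-\Pi_Nf\|_2\lesssim N^{-s}$.

**Moments.** Write $\|\cdot\|_{L^p(\Pr)}$ for the $L^p$ norm of a random variable. Let $\xi=\mu_n-g^*$. For bounded $\phi$ and $p\ge2$, Bernstein's inequality and $g^*\le B$ give
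$$\Big\|\int\phi\,d\xi\Big\|_{L^p(\Pr)}\le C_p\big(n^{-1/2}\|\phi\|_2+n^{-1}\|\phi\|_\infty\big).\tag{B.3}$$

**Bumps.** From now on, $k=\lfloor a\rfloor+1$. Fix a nonzero $\Psi_0\in C_c^\infty((0,1)^d)$ such that $\Psi=\partial_1^k\Psi_0$ has $\|\Psi\|_\infty\le1$. Given a fixed cube and a large $N$, choose $J\asymp N^d$ disjoint subcubes of side $1/N$ with lower corners $x^{(j)}$. Put $\psi_j(x)=\Psi\{N(x-x^{(j)})\}$. Then $\int\psi_j=0$. For $\omega\in\mathbb R^J$ and $0\le\sigma\le a$,
$$\Big\|\sum_j\omega_j\psi_j\Big\|_{(-\sigma)}\lesssim N^{-\sigma-d/2}|\omega|,\qquad\|\psi_j\|_{(-a)}\gtrsim N^{-a-d/2},\tag{B.4}$$
where $|\omega|$ is the Euclidean norm.

To prove the first bound, note that $\psi=\sum_j\omega_j\psi_j$ equals $N^{-k}\partial_1^ku$ for a function $u$ with $\|u\|_2+\|\psi\|_2\lesssim N^{-d/2}|\omega|$. Use $|\hat\psi(m)|\le(2\pi|m|/N)^k|\hat u(m)|$ for $|m|\le N$, and $\langle m\rangle^{-\sigma}\le N^{-\sigma}$ for $|m|>N$. The second bound follows from $\|\psi_j\|_2^2\le\|\psi_j\|_{(a)}\|\psi_j\|_{(-a)}$ and $\|\psi_j\|_{(a)}\lesssim N^{a-d/2}$.

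We also fix a smooth density $p_0$ that depends only on $x_1$, vanishes for $x_1\in[0,1/2]$, and is at least one on $Q$.

**Lemma 1.** *Let $f^*\le L$ and $f$ be densities. Put $e=f-f^*$, $y=\|Ke\|_2$ and $H=H(f^*,f)$.*

*(a) $y\le\|Ke\|_\infty\le2BH$, and $D(g^*,Kf)\ge y^2/(4B)$.*

*(b) If $\|q\|_\infty\le1/8$, then $|\int qe|\le H^2/4+8L\|q\|_2^2$.*

*(c) If $\mu$ is $(T,\delta)$-regular, then for every density $f'$,*
$$\Big|\int e\,K^*\Big(\frac\xi{Kf'}\Big)\Big|\le\delta y+\frac{H^2}{4T}+8L\delta^2 .$$

*(d) If $\mu$ is $(T,\delta)$-regular, then $\ell(f)-\ell(f^*)\le(B+8L)\delta^2+H^2/(4T)$.*

*(e) If $f^*(1+w)$ is a density and $\|w\|_\infty\le2B^2$, then $D\{f^*(1+w),f\}\lesssim D(f^*,f)+\|w\|_2^2$.*

*Proof.* Part (a) follows from (1) and (C1).

For (b), write $e=2\sqrt{f^*}(\sqrt f-\sqrt{f^*})+(\sqrt f-\sqrt{f^*})^2$. This gives
$$\Big|\int qe\Big|\le2\sqrt L\|q\|_2H+H^2/8\le8L\|q\|_2^2+H^2/4.$$

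For (c), use the decomposition (4). We have $|\int eK^*\zeta|=|\int\zeta Ke|\le\delta y$, and (b) applies to $q=Tz$.

For (d), differentiate along the segment from $f^*$ to $f$ to obtain
$$\ell(f)-\ell(f^*)=-D(g^*,Kf)+\int_0^1\!\!\int e\,K^*\Big\{\frac\xi{K(f^*+\theta e)}\Big\}\,dx\,d\theta .$$
Now apply (a), (c) and $\delta y-y^2/(4B)\le B\delta^2$.

For (e), assume that $D(f^*,f)<\infty$, and let $u=\log(f/f^*)$ on $\{f^*>0\}$. Then
$$D\{f^*(1+w),f\}=D\{f^*(1+w),f^*\}+D(f^*,f)-\int f^*wu .$$
The first term is at most $L\|w\|_2^2$ by (1). Considering $|u|\le1$ and $|u|>1$ separately gives $|wu|\lesssim w^2+\exp(u)-1-u$. Finally, $\int f^*\{\exp(u)-1-u\}\le D(f^*,f)$. ∎

**Lemma 2.** *Let $\alpha>0$, and let $\phi$ be a function on $[0,1]$ whose derivative has Hölder norm of order $\alpha$ at most $L'$. For all $A,\rho>0$, the set*
$$\{x:\ |\phi'(x)|\ge A,\ |\phi(x)|\le\rho|\phi'(x)|\}$$
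*has measure at most $C(\alpha,L')\,\rho A^{-1/\alpha}$.*

*Proof.* Consider the part of the set where $A'\le|\phi'|<2A'$, with $A'=2^iA$ and $i\ge0$. It is empty unless $A'\le L'$, and on it $|\phi|\le2\rho A'$.

Divide $[0,1]$ into $O(A'^{-1/\alpha})$ intervals, on each of which $\phi'$ is within $A'/4$ of a polynomial $P$ of degree less than $\alpha$. Within one interval, the part under consideration lies in $\{|P|\ge3A'/4\}$, which has $O(1)$ components. On each component $|\phi'|\ge A'/2$, so $\phi$ is monotone there, and $\{|\phi|\le2\rho A'\}$ has measure at most $8\rho$.

This part of the set therefore has measure $O(\rho A'^{-1/\alpha})$. Summing over $i$ completes the proof. ∎

## C Proofs of Theoretical Results

### Proof of Proposition 1

The probability measure
$$\pi(dx,dy)=\frac{f'(x)\kappa(y-x)}{Kf'(y)}\,dx\,\mu(dy)$$
has marginals $\mathcal Mf'$ and $\mu$. Moreover,
$$R_f(x)=R_{f'}(x)\,\mathbb E_\pi\{Kf'(Y)/Kf(Y)\mid X=x\}.$$
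By Jensen's inequality,
$$\int(\mathcal Mf')\log R_f\ge D(\mathcal Mf',f')+\ell(f')-\ell(f),$$
which proves the first claim. Taking $f'=f_t$ and $f=f_{t+1}$ gives
$$\ell(f_t)-\ell(f_{t+1})\le\int f_{t+1}\log R_{f_{t+1}}\le\log\int f_{t+1}R_{f_{t+1}}=0.\qquad∎$$

### Proof of Proposition 2

Write
$$e_t=f_t-f^*,\quad g_t=Kf_t,\quad R_t=R_{f_t},\quad y_t=\|Ke_t\|_2,\quad D_t=D(f^*,f_t),\quad H_t=H(f^*,f_t).$$
All iterates are continuous and positive, and $D_0\lesssim1$ by (C3).

*Step 1: the squared residuals are summable.* Decompose $R_t=\bar R_t+Z_t$, where
$$\bar R_t=K^*(g^*/g_t)=1-K^*(Ke_t/g_t),\qquad Z_t=K^*(\xi/g_t).$$
We have $\|\bar R_t-1\|_2\le By_t$, and (4) gives $\|Z_t\|_2\le2\delta$. Both $R_t$ and $\bar R_t$ take values in $[B^{-2},B^2]$, so Taylor's theorem gives
$$\log R_t\ge\log\bar R_t+Z_t-C\big(|\bar R_t-1||Z_t|+Z_t^2\big).$$

Proposition 1, applied with data $g^*$ and $f'=f^*$, and Lemma 1(a) yield $\int f^*\log\bar R_t\ge y_t^2/(4B)$. Also $\int f_tZ_t=\xi(\mathbb T)=0$, so $\int f^*Z_t=-\int e_tZ_t$, which Lemma 1(c) controls. Since $D_t-D_{t+1}=\int f^*\log R_t$, Young's inequality gives
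$$D_{t+1}+\frac{y_t^2}{8B}\le\Big(1+\frac1T\Big)D_t+C\delta^2 .$$
As $T\delta^2\le1$, iterating shows that $D_t\lesssim1$ for $t\le T$. Summing the inequality, and separately iterating it from $t$ to $T$, we obtain
$$\sum_{t<T}y_t^2\lesssim1,\qquad D_T\le3D_t+CT\delta^2\quad(t\le T).\tag{C.1}$$

*Step 2: a representation of $\log f_t$.* Write $Z_t=K^*\zeta_t+z_t$ as in (4), and put
$$u_t=-Ke_t/g_t+\zeta_t,\qquad P_t=K^*u_t .$$
Then $R_t=1+P_t+z_t$ and $\|P_t\|_{(a)}\lesssim y_t+\delta\lesssim1$. By the choice of $c_0$, the function $1+P_t$ takes values in $[B^{-2}/2,B^2+1]$. Hence $|\log R_t-\log(1+P_t)|\le2B^2|z_t|$, and
$$q_t=\sum_{j<t}\{\log R_j-\log(1+P_j)\}$$
satisfies
$$\|q_t\|_\infty\le1/8,\qquad\|q_t\|_2^2\lesssim T\delta^2\qquad(t\le T).\tag{C.2}$$

We can write $\log(1+x)-x=x^2\Phi(x)$ with $\Phi$ smooth on $(-1,\infty)$. The product and composition rules therefore give $\|\log(1+P_t)-P_t\|_{(a)}\lesssim(y_t+\delta)^2$. Thus $\log(1+P_t)=K^*(u_t+u_t')$ for a function $u_t'$ with
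$$\|u'_t\|_2\lesssim(y_t+\delta)^2\lesssim y_tH_t+\delta,$$
where the last step uses Lemma 1(a).

Choose $v\in\mathcal W^a$ that attains $\mathcal A(f^*,T)$ within a factor of two. Define $w_0=(K^*)^{-1}(\log f_0-v)$ and $w_{t+1}=w_t+u_t+u_t'$. Then
$$\log f_t=v+K^*w_t+q_t.\tag{C.3}$$

*Step 3: the growth of $w_t$.* Let $W_t=1+\int g^*w_t^2$, so that $W_0\lesssim T\mathcal E$. Because $g^*=g_t-Ke_t$,
$$g^*(u_t+u_t')=-Ke_t+\big\{(Ke_t)^2/g_t+g^*\zeta_t+g^*u_t'\big\}.$$
By Lemma 1(a), the term in braces has $L_2$ norm $O(y_tH_t+\delta)$. Expanding the square in $W_{t+1}$ gives
$$W_{t+1}-W_t\le-2\int e_tK^*w_t+C\sqrt{W_t}\,(y_tH_t+\delta)+C(y_t^2+\delta^2).\tag{C.4}$$

The definition of $D$ gives the identity
$$\int e_t(\log f_t-v)=D_t+D(f_t,\exp v)-D(f^*,\exp v).$$
Combining it with (C.2), (C.3) and Lemma 1(b), we get $\int e_tK^*w_t\ge\frac34D_t-C\mathcal E$. In (C.4), we also use
$$C\sqrt{W_t}\,y_tH_t\le D_t/2+C'y_t^2W_t,\qquad C\sqrt{W_t}\,\delta\le W_t/T+C'T\delta^2,\qquad W_t\ge1 .$$
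The result is
$$W_{t+1}+D_t\le(1+Cy_t^2+1/T)W_t+C\mathcal E\qquad(t<T).$$

Hence $U_t=W_t+\sum_{j<t}D_j$ satisfies $U_{t+1}\le(1+Cy_t^2+1/T)U_t+C\mathcal E$. By (C.1), the product of these factors over $t<T$ is bounded. Therefore $U_t\lesssim T\mathcal E$ for all $t\le T$.

Averaging the second inequality in (C.1) over $t<T$ now gives $D_T\lesssim\mathcal E$. The remaining claim follows from (C.2) and (C.3), with $v_t=v+K^*w_t$. ∎

### Proof of Proposition 3

Put $N=T^{1/(2a)}$ and $\delta_0=(N^d/n)^{1/2}\le1$. Let $\mathcal D_N$ be the convolution kernel of $\Pi_N$, and let $\kappa^>=\kappa-\Pi_N\kappa$. Their Fourier series give
$$\|\mathcal D_N\|_2\lesssim N^{d/2},\quad\|\mathcal D_N\|_\infty\lesssim N^d,\quad\|\kappa^>\|_2\lesssim N^{d/2-a},\quad\|\kappa^>\|_\infty\lesssim N^{d-a}.$$
With $E_m(y)=\exp(2\pi\mathrm i\,m\cdot y)$, define
$$\zeta_m(x)=\int\mathcal D_N(x-y)E_m(y)\,\xi(dy),\qquad z_m(x)=\int\kappa^>(y-x)E_m(y)\,\xi(dy).$$
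Then $K^*(E_m\xi)=K^*\zeta_m+z_m$. By (B.3), uniformly in $m$ and $x$,
$$\|\zeta_m(x)\|_{L^p(\Pr)}+\sqrt T\,\|z_m(x)\|_{L^p(\Pr)}\le C_p\delta_0.\tag{C.5}$$

Set
$$\hat\delta^2=C_*^2\sum_m\langle m\rangle^{-a}\big(\|\zeta_m\|_2^2+T\|z_m\|_2^2\big),\qquad\Gamma^2=C_*^2\sum_m\langle m\rangle^{-a}\|z_m\|_\infty^2 .$$
For any density $f$, (B.1) gives an absolutely convergent expansion $1/Kf=\sum_m\theta_mE_m$ with $\sum_m\langle m\rangle^a|\theta_m|^2\le C_*^2$. The real functions $\zeta=\sum_m\theta_m\zeta_m$ and $z=\sum_m\theta_mz_m$ satisfy the identity in (4). By the Cauchy–Schwarz inequality,
$$\|\zeta\|_2\le\hat\delta,\qquad\|z\|_2\le\hat\delta/\sqrt T,\qquad\|z\|_\infty\le\Gamma .$$
Thus $\mu_n$ is $(T,\hat\delta)$-regular whenever $T\hat\delta^2\le1$ and $T\Gamma\le c_0$.

Since $a>d$, Minkowski's inequality and (C.5) give $\|\hat\delta\|_{L^p(\Pr)}\le C_p\delta_0$. The case $p=2$ is the claimed moment bound.

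To bound $\Gamma$, let $\alpha=\min\{1,(a-d)/2\}$. Since $\sum_m|m|^\alpha|\hat\kappa(m)|\lesssim1$, every $z_m$ is $\alpha$-Hölder with a bounded, nonrandom constant. Its supremum is therefore within $O(n^{-2})$ of its maximum over a grid of $O(n^{A})$ points, where $A=2d/\alpha$. Using (C.5) and $T\le n$, we obtain
$$\|\sqrt T\hat\delta\|_{L^p(\Pr)}+\|T\Gamma\|_{L^p(\Pr)}\le C_p\big(n^{A/p}\sqrt T\delta_0+n^{-1}\big)\le C_p'n^{A/p-\gamma/2}.$$
Markov's inequality with $p=2(A+2)/\gamma$ completes the proof. ∎

### Proof of Proposition 4

We add to a mollified version of $f^*$ a positive floor whose height varies with position, and then take logarithms. The use of a local length scale for a nonnegative function follows Fefferman and Phong (1978); see Ray and Schmidt-Hieber (2017) for related derivative bounds.

Put
$$h=T^{-1/(2a+s)},\qquad b(\rho)=\frac1{T\rho^{2a}} .$$
For $\rho\le h$, we have $\rho^s\le h^s=b(h)\le b(\rho)$. By (B.2), we can choose $F=J_hf^*+Ch^s$ so that $f^*\le F\le f^*+2Ch^s$. The function $F$ is smooth and nonnegative, and its Hölder norm of order $s$ is bounded.

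*Step 1: a local scale.* Let $\Lambda$ be a constant chosen below. For $0<\rho\le h$, call $(x,\rho)$ *good* if
$$\rho^j|\nabla^jF(y)|\le\Lambda\{F(y)+b(\rho)\}\quad\text{for all }1\le j\le r\text{ and }|y-x|\le\rho .$$
Let $\varrho(x)=\sup\{\rho\le h:(x,\rho)\text{ is good}\}$, which is positive. If $(x,\rho)$ is good and $0<\rho'\le\rho-|x-x'|$, then $(x',\rho')$ is good. Hence $\varrho$ is 1-Lipschitz. We will show that
$$\int b\{\varrho(x)\}\,dx\lesssim T^{-\beta}(\log T)^\iota.\tag{C.6}$$

*Step 2: points at which the scale is small.* Fix $\rho\le h$, and put
$$M(x)=\max_{0\le j\le r}\rho^j|\nabla^jF(x)|,\qquad M_2(x)=\max_{2\le j\le r}\rho^j|\nabla^jF(x)|,$$
with $M_2=0$ if $r<2$. There is $C_1\ge1$ such that, whenever $|x-y|\le\rho$,
$$\begin{aligned}M(y)&\le C_1\{F(y)+M_2(y)+\rho^s\},\\ M(x)&\le C_1\{M(y)+\rho^s\},\\ M_2(y)&\le C_1\{M_2(x)+\rho^s\}.\end{aligned}\tag{C.7}$$
The last two bounds are Taylor's theorem for the derivatives of $F$. The first follows by expanding $F(y\pm\rho\mathbf e_i)\ge0$ along each coordinate vector $\mathbf e_i$. Take $\Lambda=C_1(1+2C_1)$.

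Suppose that $\varrho(x)<\rho$. Then some $y$ with $|y-x|\le\rho$ has $M(y)>\Lambda\{F(y)+b(\rho)\}$. The first bound in (C.7) gives $M_2(y)>2C_1\{F(y)+b(\rho)\}$. The third then gives $M_2(x)\ge M_2(y)/(2C_1)$. Using the first two bounds once more, we conclude that
$$M_2(x)\ge b(\rho),\qquad M(x)\lesssim M_2(x).\tag{C.8}$$

If $s\le2$, then $M_2=0$ and (C.8) is impossible. In that case $\varrho\equiv h$, and (C.6) holds. Now let $s>2$. Since $M_2\lesssim\rho^2$, (C.8) forces
$$\rho\ge\rho_{\min}:=cT^{-1/(2a+2)} .$$

By (C.8), there are $j\in\{2,\dots,r\}$, a partial derivative $\phi$ of $F$ of order $j-1$, and a coordinate $i$, such that
$$|\partial_i\phi(x)|\ge b(\rho)\rho^{-j},\qquad|\phi(x)|\le C\rho|\partial_i\phi(x)| .$$
There are only $O(1)$ such choices. For each of them, apply Lemma 2 with $\alpha=s-j$ on every line parallel to $\mathbf e_i$, and integrate over the other coordinates. Since $\rho^s/b(\rho)=(\rho/h)^{2a+s}\le1$, we obtain
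$$|\{\varrho<\rho\}|\lesssim\sum_{j=2}^r\Big\{\frac{\rho^s}{b(\rho)}\Big\}^{1/(s-j)}\lesssim\Big(\frac\rho h\Big)^{(2a+s)/(s-2)}.$$

Summing over the scales $\rho=h,h/2,h/4,\dots$ that are at least $\rho_{\min}$ gives
$$\int b(\varrho)\lesssim h^s+\sum_\rho b(\rho)\Big(\frac\rho h\Big)^{(2a+s)/(s-2)}=h^s+h^s\sum_\rho\Big(\frac\rho h\Big)^{\{6a-(2a-1)s\}/(s-2)}.$$
There are three cases.

- If $s<s_0$, the last exponent is positive, and the total is $O(h^s)=O(T^{-\beta})$.
- If $s=s_0$, the exponent is zero, and there are $O(\log T)$ terms.
- If $s>s_0$, the smallest scale dominates. Since $b(\rho_{\min})\asymp\rho_{\min}^2$ and $(\rho_{\min}/h)^{2a+s}\asymp\rho_{\min}^{s-2}$, the total is $O(h^s+\rho_{\min}^3)=O(T^{-\beta})$.

This proves (C.6). For every $s$, the argument also shows that $b(\varrho)\lesssim1$.

*Step 3: the approximating function.* We smooth $b(\varrho)$ in the manner of a regularized distance (Stein, 1970, Chapter VI). Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $\{|x|\le1/4\}$ and is supported in $\{|x|\le1/2\}$. Put
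$$\tilde b(x)=\int_{\mathbb R^d}b\{\varrho(y)\}\,\varrho(y)^{-d}\,\chi\Big\{\frac{x-y}{\varrho(y)}\Big\}\,dy .$$
Because $\varrho$ is 1-Lipschitz, the integrand vanishes unless $\varrho(y)\asymp\varrho(x)$ and $|x-y|\le\varrho(x)$. The factor $\chi$ equals one when $|x-y|\le\varrho(x)/5$. Therefore $\tilde b\asymp b(\varrho)$ and $|\nabla^j\tilde b|\le C_jb(\varrho)\varrho^{-j}$.

Let $G=F+\tilde b$ and $v=\log G$. Since $G\ge f^*$,
$$D(f^*,G)\le\int(G-f^*)\lesssim\int b(\varrho).\tag{C.9}$$
For $1\le j\le r$, the definition of $\varrho$ and continuity in $\rho$ give $|\nabla^jF|\lesssim G\varrho^{-j}$. For $r<j\le k$, the same bound follows from (B.2), because $h^{s-j}\varrho^j\le h^s\le b(\varrho)$. By the chain rule,
$$|\nabla^jv|\lesssim\varrho^{-j}\qquad(1\le j\le k).$$
Also $|v|\lesssim\log T$, since $h^s\lesssim G\lesssim1$. We claim that
$$\|v\|_{(a)}^2\lesssim(\log T)^2+\int\varrho^{-2a}=(\log T)^2+T\int b(\varrho).\tag{C.10}$$

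This is immediate if $a$ is an integer. Otherwise, write $a=j+\theta$ with $j=\lfloor a\rfloor\ge1$ and $0<\theta<1$. For each derivative $u$ of $v$ of order $j$, we must bound
$$\int_{\mathbb T}\int_{\mathbb R^d}\frac{|u(x)-u(y)|^2}{|x-y|^{d+2\theta}}\,dy\,dx .$$
By symmetry and periodicity, we may restrict to $\varrho(x)\le\varrho(y)$ at the cost of a factor of two. On that region,
$$|u(x)-u(y)|\lesssim\varrho(x)^{-j}\min\{1,|x-y|/\varrho(x)\}.$$
The inner integral is then $O\{\varrho(x)^{-2a}\}$, which proves (C.10).

Since $\beta<1$, the proposition follows from (C.6), (C.9) and (C.10). ∎

### Proof of Proposition 5

Let $\Delta_h^k$ be the $k$th forward difference with step $h\mathbf e_1$. Its Fourier multiplier is bounded by $C\min(1,h|m|)^k\le C(h|m|)^a$. Hence Proposition 2 and (5) give, for all $f^*\in\mathcal G$ and $t\le T$,
$$\|\Delta_h^k\log f_t\|_2^2\le C(A_0)\big(h^{2a}T^{1-\beta}+T^{-\beta}\big).\tag{C.11}$$

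Suppose that a set $S\subset\mathbb T$ and numbers $\lambda,\gamma_0>0$ satisfy
$$|\Delta_h^k\log f^*(x)|\ge\gamma_0,\qquad f^*(x+jh\mathbf e_1)\ge\lambda\qquad(x\in S,\ 0\le j\le k).\tag{C.12}$$
Let
$$\mathcal B=\{f^*\ge\lambda,\ |\log f_t-\log f^*|>2^{-k-1}\gamma_0\}.$$
On $\mathcal B$, we have $(\sqrt{f_t}-\sqrt{f^*})^2\ge c(\gamma_0)\lambda$. If $x\in S$ and none of the points $x+jh\mathbf e_1$ lies in $\mathcal B$, then $|\Delta_h^k\log f_t(x)|\ge\gamma_0/2$. Markov's inequality and (C.11) therefore give
$$|S|\le C_2\Big\{\frac{H^2(f^*,f_t)}\lambda+h^{2a}T^{1-\beta}+T^{-\beta}\Big\}.\tag{C.13}$$
The constant $C_2$ depends on $A_0$ and $\gamma_0$, but not on $f^*$, $h$ or $T$. In the two cases below, $\theta>0$ is a small constant.

*Case $s<s_0$.* For large $T$, choose $h$ between $\frac12\theta T^{-1/(2a+s)}$ and $\theta T^{-1/(2a+s)}$ such that $1/(2h)$ is an integer. Put
$$f^*(x)=(1-h^s)p_0(x)+h^s\Big\{1+\frac12\cos(\pi x_1/h)\Big\}.$$
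This density belongs to $\mathcal G$ by (C4), and $f^*\ge\lambda:=h^s/2$.

Let $S=\{x:0\le x_1\le1/4,\ |\cos(\pi x_1/h)|\ge1/2\}$. For small $h$, we have $|S|\ge1/8$, and $p_0$ vanishes at all the points appearing in (C.12). A shift by $h$ changes the sign of $u=\cos(\pi x_1/h)$. Thus on $S$,
$$|\Delta_h^k\log f^*|=2^{k-1}\Big|\log\frac{1+u/2}{1-u/2}\Big|\ge2^{k-2}=:\gamma_0 .$$
Since $h^{2a}T^{1-\beta}\le\theta^{2a}$, we can choose $\theta$, and then $T_0$, so that the last two terms in (C.13) contribute at most $1/16$. It follows that $H^2(f^*,f_t)\ge\lambda/(16C_2)\ge cT^{-\beta}$.

*Case $s\ge s_0$.* Here $f^*(x)=2\sin^2(\pi x_1)$. Take
$$h=\theta T^{-1/(2a+2)},\qquad S=\{h\le x_1\le2h\},\qquad\lambda=h^2 .$$
The function $\log f^*(x)-2\log x_1$ extends smoothly to $0\le x_1\le1/2$, so its $k$th difference is $O(h^k)$. On $S$, the mean value theorem for differences gives $|\Delta_h^k\log x_1|\ge(k-1)!/(k+2)^k=:\gamma_0$. Hence (C.12) holds for small $h$.

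We have $|S|=h$, $h^{2a}T^{1-\beta}=\theta^{2a-1}h$ and $T^{-\beta}=\theta^{-3}h^3$. Choose $\theta$, and then $T_0$, so that the last two terms in (C.13) contribute at most $h/2$. Then $H^2(f^*,f_t)\ge h^3/(2C_2)\ge cT^{-\beta}$. ∎

### Proof of Proposition 6

Put $N=T_n^{1/(2a)}$ and $\delta_n=(N^d/n)^{1/2}$. By (3), $T_n\delta_n^2\asymp\varepsilon_n\to0$, and in particular $N^{2a}=o(n)$. For large $n$, Proposition 3 applies with one fixed $\gamma$ to every horizon of order $T_n$. All $o(1)$ terms below are uniform over $f^*\in\mathcal G$.

*Step 1: a density that fits the noise.* Take the bumps $\psi_1,\dots,\psi_J$ of side $1/N$ in $Q$, and put $S_j=\int(K\psi_j/g^*)\,d\mu_n$. Each $S_j$ is an average of $n$ independent, identically distributed, centered variables. By (B.4), these variables have variance of order $N^{-2a-d}$, and they are bounded by
$$C\|K\psi_j\|_{(a/2)}\lesssim N^{-a/2-d/2}.$$
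The Berry–Esseen error for $S_j$ is thus $O(N^{a/2}/\sqrt n)=o(1)$. It follows that
$$\Pr\big\{|S_j|\le(\eta/8)\sqrt{\operatorname{var}S_j}\big\}\le\eta/8+o(1).$$
By Markov's inequality, with probability at least $1-\eta/4-o(1)$, at least half of the $|S_j|$ exceed their thresholds. On that event,
$$\sum_j|S_j|\ge c\eta N^{-a}\delta_n.\tag{C.14}$$
Moreover, $\mathbb E\|\xi\|_{(-a/2)}^2\lesssim1/n$. Hence, with probability $1-o(1)$,
$$\|\xi\|_{(-a/2)}\le N^{-a}.\tag{C.15}$$

For a constant $\theta\in(0,1)$, set
$$\alpha=\theta N^a\delta_n,\qquad\psi=\alpha\sum_j\operatorname{sign}(S_j)\psi_j,\qquad f'=f^*+\psi .$$
Since $\alpha\to0$ and $f^*\ge1/2$ on $Q$, we have $|\psi|\le f^*$ for large $n$, so $f'$ is a density. Let $\phi=K\psi/g^*$. By (B.1) and (B.4), $\|\phi\|_2\lesssim\alpha N^{-a}$ and $\|\phi\|_{(a/2)}\lesssim\alpha N^{-a/2}$. On the event (C.15), the product rule gives
$$\int\phi^2d\mu_n\le B\|\phi\|_2^2+\|\xi\|_{(-a/2)}\|\phi^2\|_{(a/2)}\lesssim\alpha^2N^{-2a}.$$

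Since $1+\phi=Kf'/g^*\ge B^{-2}$, we have $\log(1+\phi)\ge\phi-C\phi^2$. Together with (C.14), this gives $\ell(f')-\ell(f^*)\ge(c\eta\theta-C\theta^2)\delta_n^2$. Fixing $\theta$ small enough, we obtain $c_1=c_1(\eta)>0$ such that
$$\ell(f')-\ell(f^*)\ge3c_1\delta_n^2.\tag{C.16}$$

*Step 2: EM nearly reaches this likelihood.* By Proposition 3 and Markov's inequality, with probability at least $1-\eta/4-o(1)$, the measure $\mu_n$ is $(T_n,\delta)$-regular with $\delta^2\le C\delta_n^2/\eta$. On this event, Proposition 2 and (5) give $D(f^*,f_{T_n})\le CT_n\delta_n^2/\eta$. Also,
$$R_{f'}-1=-K^*(K\psi/Kf')+K^*(\xi/Kf')$$
has $L_2$ norm $O(\alpha+\delta)$.

Write $\mathcal Mf'=f^*(1+w)$, where $w=(1+\psi/f^*)R_{f'}-1$ and $\psi/f^*$ is set to zero outside $Q$. Then $\|w\|_\infty\le2B^2$ and $\|w\|_2\lesssim\alpha+\delta$. Since $\alpha^2\le T_n\delta_n^2$, Lemma 1(e) yields
$$D(\mathcal Mf',f_{T_n})\le C_3T_n\delta_n^2,\qquad C_3=C_3(\eta).$$

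By Proposition 1,
$$D(\mathcal Mf',f_t)-D(\mathcal Mf',f_{t+1})\ge\ell(f')-\ell(f_t).$$
Let $\tau=1+\lceil C_3/c_1\rceil$, and sum over $T_n\le t<\tau T_n$. Because $\ell(f_t)$ is nondecreasing, we get $\ell(f')-\ell(f_{\tau T_n})\le c_1\delta_n^2$. With (C.16) and monotonicity again,
$$\ell(f_t)-\ell(f^*)\ge2c_1\delta_n^2\qquad\text{for all }t\ge\tau T_n.\tag{C.17}$$

*Step 3: this likelihood is incompatible with a small error.* Let $T'=\lceil\theta'T_n\rceil$ for a constant $\theta'\in(0,1)$. With probability at least $1-\eta/4-o(1)$, the measure $\mu_n$ is $(T',\delta')$-regular with
$$\delta'^2\le C\eta^{-1}\theta'^{\,d/(2a)}\delta_n^2,$$
where $C$ does not depend on $\theta'$. Fix $\theta'$ so small that this implies $(B+8L)\delta'^2\le c_1\delta_n^2$. Lemma 1(d), applied with horizon $T'$, and (C.17) then give
$$H^2(f^*,f_t)\ge4c_1T'\delta_n^2\ge c(\eta)\,\varepsilon_n\qquad\text{for all }t\ge\tau T_n .$$
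The total failure probability is at most $3\eta/4+o(1)$. ∎

### Proof of Theorem 1

The measure with density $g^*$ is $(T,0)$-regular for every $T$. The upper bound follows from Propositions 2 and 4 with $T=t$. The lower bound follows from Proposition 5 with $A_0=0$ and $T=\max(t,T_0)$. ∎

### Proof of Theorem 2

(a) Since $R_f\ge B^{-2}$, we always have
$$D(f^*,f_T)\le D(f^*,f_0)+2T\log B.\tag{C.18}$$
Take $T=T_n\le n$. Use Propositions 2 and 4 on the regularity event of Proposition 3, and use (C.18) on its complement. This gives
$$\mathbb E\,D(f^*,f_{T_n})\lesssim T_n^{-\beta}(\log T_n)^\iota+T_n^{1+d/(2a)}/n+T_nn^{-2},$$
and (3) completes the argument.

(b) Apply Proposition 6 with $\eta/2$ to obtain $\tau$. This integer does not depend on the choice of $f^*\in\mathcal G$. Let $T=\tau T_n$.

By Proposition 3, Markov's inequality and (3), there is $A_0=A_0(\eta)$ with the following property for large $n$. For every $f^*\in\mathcal G$, with probability at least $1-\eta/2$, the measure $\mu_n$ is $(T,\hat\delta)$-regular and $T\hat\delta^2\le A_0T^{-\beta}$.

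Choose $f^*$ as in Proposition 5 for this $A_0$ and $T$. With probability at least $1-\eta$, Proposition 5 covers all $t\le T$ and Proposition 6 covers all $t\ge T$. Both lower bounds are of order $\varepsilon_n$. ∎

### Proof of Proposition 7

Let $N=n^{1/(2s+2a+d)}$ and $\lambda=N^{-s}=\varepsilon_n^*$.

For the upper bounds, the estimator $K^{-1}\Pi_N\mu_n$ has mean squared $L_2$ error $O(N^{2a+d}/n+N^{-2s})=O(\lambda^2)$. Its projection $\bar f$ onto the square-integrable densities has no larger error. Hence $\check f=(1-\lambda)\bar f+\lambda$ satisfies $\mathbb E\|\check f-f^*\|_2^2\lesssim\lambda^2$. Since $\check f\ge\lambda$, (1) gives $\mathbb E\,D(f^*,\check f)\lesssim\lambda$.

For the lower bound, take bumps of side $1/N$ in $[0,1/2]^d$, where $p_0$ vanishes. For large $n$ and $\omega\in\{-1,1\}^J$, the density
$$f_\omega=(1-\lambda)p_0+\lambda\Big(1+\frac12\sum_j\omega_j\psi_j\Big)$$
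belongs to $\mathcal F$. On the $j$th subcube it depends only on $\omega_j$, and the squared Hellinger distance between the two choices, restricted to that subcube, is at least $c\lambda N^{-d}$.

If $\omega$ and $\omega'$ differ in one coordinate, (1) and (B.4) give
$$nD(Kf_\omega,Kf_{\omega'})\lesssim n\lambda^2N^{-2a-d}=1 .$$
When neighboring experiments have bounded KL divergence, Assouad's lemma states that every estimator of $\omega$ has worst-case expected Hamming error at least $cJ$ (Tsybakov, 2009, Theorem 2.12). Given a density estimator, estimate each $\omega_j$ by the choice that is closer in Hellinger distance on the $j$th subcube. This shows that the worst-case risk in $H^2$ is at least $cJ\lambda N^{-d}\asymp\lambda$. ∎

### Proof of Corollary 1

By (1) and $\|\cdot\|_1\le\|\cdot\|_2$, each of the four losses is at least $H^2$. Theorem 2(b) with $\eta=1/2$ therefore bounds the worst-case risk of $f_{\hat t}$ below by $c\varepsilon_n$. Proposition 7 bounds each minimax risk above by $C\varepsilon_n^*$. Finally,
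$$\frac{\bar s}{2\bar s+2a+d+d\bar s/(2a)}<\frac{\bar s}{2\bar s+2a+d}\le\frac s{2s+2a+d}.\qquad∎$$

### Proof of Theorem 3

Put $\delta=B\|\tilde\mu_n-g^*\|_2$. Projection onto a closed convex set containing $g^*$ does not increase the distance to $g^*$, so
$$\delta\le B\|\Pi_N(\mu_n-g^*)\|_2+B\|g^*-\Pi_Ng^*\|_2 .$$
The second term is $O(N^{-a-s})$ by (C2) and (B.2). By (B.3), the first term has $L^p(\Pr)$ norm at most $C_p(N^d/n)^{1/2}=C_pN^{-a-s}$. Thus
$$\|\sqrt T\delta\|_{L^p(\Pr)}\le C_pN^{-s/2}\qquad\text{for every }p\ge2 .$$
Taking $p$ large gives $\Pr(T\delta^2>1)\lesssim n^{-2}$.

When $T\delta^2\le1$, the measure $\tilde\mu_n$ is $(T,\delta)$-regular, with $\zeta=\xi/Kf$ and $z=0$ in (4). Apply Propositions 2 and 4 on this event, and (C.18) on its complement. Since $s<s_0$ and $T\lesssim n$, we obtain
$$\mathbb E\,D(f^*,f_T)\lesssim T^{-s/(2a+s)}+N^{-s}+n^{-1}\lesssim\varepsilon_n^*.\qquad∎$$
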